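# Delay Jitter Can Split Emergent Behavior Unless the Agents Are Exponentially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeong, Lee, and Shim showed that heterogeneous agents with constant communication delays follow their contractive blended dynamics once a speed parameter $\varepsilon$ is small enough. We determine, on the exponential scale, how small $\varepsilon$ must be when the delays vary in time and contraction is dropped. We consider autonomous $C^1$ agents on a strongly connected balanced graph, with nominal delays proportional to a large parameter $d$ and jitter of fixed amplitude. An exponent $\gamma$, given by a Perron root formula, decides the outcome for $\varepsilon=e^{-\alpha d}$. If $\alpha>\gamma/2$, the agents synchronize and follow one blended solution on bounded intervals of collective time, whatever the jitter. If $0<\alpha<\gamma/2$, a suitable smooth, slowly varying jitter makes the network run several independently prescribed blended solutions in interleaved time slots. Their largest number is $\lfloor\gamma/\alpha\rfloor$ when $\gamma/\alpha$ is not an integer. A splitting between exponentially stable equilibria lasts forever. The exponent is positive exactly when some link jitters, however little, and the nominal cycle delays are commensurate. For arbitrary delays in $[0,d]$ and dissipative bistable blended dynamics, the critical $\varepsilon$ is exponentially small on every such graph, and we find its exponent on directed cycles.

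## I. Introduction

A network of unlike agents can do what none of its members does alone. The standard model of this effect is

$$\dot x_i=f_i(x_i)+k\sum_{j\in\mathcal N_i}a_{ij}(x_j-x_i),\qquad i=1,\dots,N, \tag{1}$$

where $x_i\in\mathbb R^n$ and $\mathcal N_i$ is the set of neighbors of agent $i$. For a large gain $k$ on a connected balanced graph, the agents quickly come close to each other. They then move along a solution of the *blended dynamics* [2]–[4]

$$s'=\bar f(s):=\frac1N\sum_{i=1}^N f_i(s). \tag{2}$$

Since (2) may be multistable or oscillatory, this reduction can be used to design collective decisions and rhythms.

Jeong, Lee, and Shim [1] brought communication delays into the theory by slowing the agents down. For autonomous agents their model is

$$\dot x_i(t)=\varepsilon f_i(x_i(t))+\sum_{j\in\mathcal N_i}a_{ij}\big(x_j(t-d_{ij}(t))-x_i(t)\big), \tag{3}$$

with constant $d_{ij}$. They proved that if (2) is contractive and $\varepsilon$ is small, the agents eventually follow $s(\varepsilon t/(1+A))$, where $A=\frac1N\sum a_{ij}d_{ij}$. They named time-varying delays and other stability assumptions as open directions. Behind both lies the question of how much speed must be given up before a delayed network behaves like the single system (2).

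We answer this question for delays of order $d$ with bounded jitter. On each strongly connected balanced graph, the worst-case transition occurs at

$$\ln(1/\varepsilon)=\big(\gamma/2+o(1)\big)d,\qquad d\to\infty,$$

with $\gamma$ given in (6). Slower agents follow one solution of (2) on bounded intervals of collective time, with no stability assumption. Faster agents can be made to run about $\gamma d/\ln(1/\varepsilon)$ solutions at once, and this count is optimal when it is bounded. If the nominal cycle delays are commensurate, arbitrarily small jitter on one link gives $\gamma>0$. Contraction hides the effect from asymptotic statements, because all solutions of (2) then merge anyway.

Linear consensus is known to survive bounded delays, including time-varying ones [5]–[7]. Here we need its exact worst-case rate. The closest precedent for the time slots is the laminar chaos of Müller, Otto, and Radons [8], where a periodically modulated delay creates plateaus in a scalar delay equation. The role of the greatest common divisor of cycle delays appears in [9], and agentwise time shifts appear in [10]. We also use the classical exponential change of measure for Markov additive processes [11]. We are not aware of an earlier determination of the threshold or of the number of coexisting solutions.

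*Notation:* The norm $\|\cdot\|$ is Euclidean. The solution of (2) starting at $\zeta$ is $s(\tau;\zeta)$. We put $a_i=\sum_j a_{ij}$, with extreme values $a_{\min}$ and $a_{\max}$. The constants $c,C>0$ may change from line to line. They do not depend on $\varepsilon$, $d$, the delay signals, or the initial history, and $O(\cdot)$ and $o(\cdot)$ are uniform in the same sense.

## II. Intuition on the Splitting of the Blended Dynamics

### A. Problem Setup

The following assumptions hold throughout.

**Assumption 1.** Each $f_i:\mathbb R^n\to\mathbb R^n$ is $C^1$.

**Assumption 2.** We have $N\ge2$, with $a_{ij}>0$ for $j\in\mathcal N_i$ and $a_{ij}=0$ otherwise. The graph is strongly connected and balanced.

Fix numbers $r_{ij}>0$ and $\Delta_{ij}\ge0$ for each link. Borel measurable delays are *admissible* if

$$r_{ij}d\le d_{ij}(t)\le r_{ij}d+\Delta_{ij}\qquad\text{for all }t. \tag{4}$$

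Let $\bar d$ be the largest allowed delay. The *window* at time $t$ consists of the values $x_i(u)$ for all $i$ and all $u\in[t-\bar d,t]$. Following [1], we measure disagreement over the whole window and denote its diameter by $E(t)$. A *history in $K$* is a continuous initial condition on $[-\bar d,0]$ with all $x_i$ in $K$. The collective speed predicted by [1] for the nominal delays is

$$\nu:=\frac{\varepsilon}{1+A},\qquad A:=\frac dN\sum_{i,j}a_{ij}r_{ij}.$$

A *path* steps from an agent $i$ to some $j\in\mathcal N_i$, and so on, with repetitions allowed. Its *length* is the sum of the $r_{ij}$ along it. The lengths of closed paths generate a subgroup of $\mathbb R$. If this group is $g\mathbb Z$ with $g>0$, we call the cycle delays *commensurate*. Otherwise the group is dense, and we put $g=0$.

### B. Time Slots Created by Jitter

Variation of constants expresses $x_i(t)$ as an average over a random walk that runs backward in time. The walker waits at agent $i$ for an exponential time of rate $a_i$. It then picks $j$ with probability $a_{ij}/a_i$ and jumps back by the current delay. Two values become close when their walkers are likely to meet.

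If $g>0$, the nominal delays around any closed path add up to a multiple of $gd$. The walker therefore has a position on a circle of circumference about $gd$, which changes only through waiting times and jitter.

Jitter can confine this position to a slot. A walker that has slipped too far into the past is given the shortest delays, and a walker on the other side is given the longest. Excursions of size $D$ to the two sides then have probabilities of about $e^{-pD}$ and $e^{-qD}$, for certain $p,q>0$. A well-centered slot of width $w$ leaks at the rate $e^{-wpq/(p+q)}$.

The node dynamics needs about $1/\varepsilon$ jumps to act. So $m$ slots of width $gd/m$ should evolve independently when

$$\exp\Big(-\frac{gd}{m}\,\frac{pq}{p+q}\Big)\ll\varepsilon .$$

Section V proves this prediction, and proves that no other use of the jitter improves the exponent.

## III. Main Results

For $\theta<a_{\min}$ and $\lambda\in\mathbb R$, define the nonnegative matrix

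$$M_{ij}(\theta,\lambda):=\frac{a_{ij}}{a_i-\theta}\exp\big(\min\{\theta,0\}\Delta_{ij}-\lambda r_{ij}\big). \tag{5}$$

Its spectral radius decreases strictly from $\infty$ to $0$ as $\lambda$ increases. Let $\Lambda(\theta)$ be the value of $\lambda$ at which it equals one. Define

$$\gamma:=g\,\sup\Big\{\frac{pq}{p+q}:\ 0<p<a_{\min},\ q>0,\ \frac{\Lambda(p)}p+\frac{\Lambda(-q)}q<0\Big\}, \tag{6}$$

with $\sup\emptyset=0$. This number does not depend on the $f_i$. For $\theta\ne0$, put $J(\theta):=\theta\Lambda'(\theta)-\Lambda(\theta)$.

**Lemma 1.** (a) We have $\gamma>0$ if and only if $g>0$ and some $\Delta_{ij}>0$. Moreover, $\gamma\to ga_{\min}$ as all $\Delta_{ij}\to\infty$.

(b) If $g>0$ and $\gamma''>\gamma$, there are $p\in(0,a_{\min})$ and $q,\mu>0$ with

$$J(p)=J(-q)=\mu,\qquad \Lambda'(p)-\Lambda'(-q)>g\mu/\gamma''.$$

From now on, fix an accuracy $\eta>0$, a compact convex set $K$, and $\tau_0>0$ such that $s(\cdot;\zeta)$ exists on $[0,\tau_0]$ for all $\zeta\in K$.

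**Theorem 1.** Let $\alpha>\gamma/2$. For all sufficiently large $d$, the following holds for every $0<\varepsilon\le e^{-\alpha d}$, all admissible delays, and every history in $K$.

(a) There is $\zeta\in K$ such that

$$\|x_i(t)-s(\nu t;\zeta)\|\le\eta\qquad\text{for all }i\text{ and }\eta/\varepsilon\le t\le\tau_0/\nu .$$

(b) Suppose also that $K$ lies in the basin of a given compact asymptotically stable set $\mathcal A$ of (2). Then the solution is global, $E(t)\le\eta$ for all $t\ge\eta/\varepsilon$, and $\limsup_{t\to\infty}\operatorname{dist}(x_i(t),\mathcal A)\le\eta$ for all $i$.

To describe faster agents, we say that the network with given delays *carries $m$ copies* of (2) if there is $w\in(0,d^2/m]$ with the following property. For every choice of $\zeta_0,\dots,\zeta_{m-1}\in K$, some history in $K$ gives

$$\|x_1(lw)-s(\nu lw;\zeta_{l\bmod m})\|\le\eta \tag{7}$$

for all integers $0\le l\le\tau_0/(\nu w)$. The bound on $w$ only ensures that each copy is sampled often.

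**Theorem 2.** Let $0<\gamma'<\gamma$. For all sufficiently small $\varepsilon$ and every $d$ such that

$$m:=\lfloor\gamma'd/\ln(1/\varepsilon)\rfloor\ge2,$$

there are smooth periodic admissible delays with $|\dot d_{ij}|\le\eta$ for which the following holds.

(a) The network carries $m$ copies of (2).

(b) Suppose the $\zeta_b$ are taken from a given finite set of equilibria of (2) in $K$ with Hurwitz Jacobians. Then (7) holds for all $l\ge0$, for a nonempty open set of histories.

**Theorem 3.** Let $m\ge2$, $\alpha>\gamma/m$, and $\eta<\operatorname{diam}(K)/(4m)$. If $d$ is sufficiently large and $\varepsilon\le e^{-\alpha d}$, then no admissible delays make the network carry $m$ copies of (2).

Take $\varepsilon=e^{-\alpha d}$, where $\gamma/\alpha>2$ is not an integer. For small $\eta$ and large $d$, Theorems 2 and 3 show that the largest number of copies is exactly $\lfloor\gamma/\alpha\rfloor$, provided $K$ is not a point. The delays in Theorem 2 do not depend on the agents' states, and for $\eta<1$ they preserve the order of messages.

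For bistable dynamics, the threshold also decides eventual synchronization. Let $\varepsilon^*(d)$ be the supremum of the $\varepsilon'\le1$ with this property: for all $\varepsilon\le\varepsilon'$, all allowed delays, and all histories in $K$, the solution is global and $\limsup_{t\to\infty}E(t)\le\eta$.

**Corollary 1.** Suppose $K$ lies in the basin of a compact asymptotically stable set of (2). Suppose also that $K$ contains two equilibria with Hurwitz Jacobians, more than $\eta$ apart. Then the following holds as $d\to\infty$.

(a) For the delays (4), $\varepsilon^*(d)=e^{-(\gamma/2+o(1))d}$.

(b) For arbitrary measurable delays in $[0,d]$,

$$e^{-(Na_{\min}/2+o(1))d}\le\varepsilon^*(d)\le e^{-(g_0a_{\min}/2+o(1))d},$$

where $g_0$ is the greatest common divisor of the numbers of links in the directed cycles of the graph. The exponents coincide if the graph is a directed cycle.

(c) For measurable delays in $[r^-_{ij}d,\,r^+_{ij}d]$, with any fixed $0\le r^-_{ij}<r^+_{ij}$, we have $e^{-Cd}\le\varepsilon^*(d)\le e^{-cd}$.

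Part (c) shows that commensurability is not needed once every link has some relative uncertainty.

The results transfer to the strong-coupling model (1) by putting $\varepsilon=1/k$ and rescaling time. Consider nominal delays $r_{ij}b_0(\ln k)/k$ with jitter $\Delta_{ij}/k$, where $b_0>0$ is fixed. For large $k$, Theorem 1 applies if $b_0\gamma<2$, and Theorem 2 applies if $b_0\gamma>2$.

## IV. Examples

Suppose $a_i=a$ for all agents, and $r_{ij}=1$ and $\Delta_{ij}=\Delta$ for all links. Then $g=g_0$ and $\Lambda(\theta)=-\ln(1-\theta/a)+\min\{\theta,0\}\Delta$. The constraint in (6) becomes

$$-\frac{\ln(1-p/a)}p-\frac{\ln(1+q/a)}q<\Delta .$$

Its left side increases in $p$ and $q$, and equals $(1+o(1))(p+q)/(2a^2)$ near zero. Hence $\gamma\sim g_0a^2\Delta/2$ as $\Delta\to0$.

Next take the graph simulated in [1], a directed cycle of six agents with weights $2$. Let $f_i(x)=2x$ for odd $i$ and $f_i(x)=-2x^3$ for even $i$. Then $\bar f(s)=s-s^3$, and Corollary 1 applies with $K=[-2,2]$ and $\eta=1$. The limit of $d^{-1}\ln(1/\varepsilon^*(d))$ is:

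- $0$ for a common constant delay $d$;
- asymptotic to $6\Delta$ as $\Delta\to0$, for delays in $[d,d+\Delta]$;
- $6$ for arbitrary delays in $[0,d]$.

Finally, suppose (2) has an asymptotically stable limit cycle. Theorem 1 gives practical convergence to it from compact convex subsets of its basin, with the motion slowed by the factor $1+A$ to leading order. On the other side of the threshold, Theorem 2(a) lets the network hold several arbitrary phases for any prescribed number of periods.

## V. Proofs of the Main Results

### A. Useful Lemmas

Lemmas 1–5 are proved in the Appendix. Write

$$(\mathcal Ly)_i(t):=\dot y_i(t)-\sum_j a_{ij}\big(y_j(t-d_{ij}(t))-y_i(t)\big),$$

so that (3) reads $(\mathcal Lx)_i=\varepsilon f_i(x_i)$. Inequalities involving $\mathcal L$ hold for each agent and almost every time. A single function of $t$ is identified with $N$ equal components. For vector-valued $y_i$ we have $\mathcal L\|y\|\le\|\mathcal Ly\|$, with norms taken agent by agent. By Assumption 2, the equations

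$$\sum_j a_{ij}(\psi_j-\psi_i)=v_i \tag{8}$$

have a solution depending linearly on $(v_i)$ whenever $\sum_i v_i=0$.

**Lemma 2.** Allow any measurable delays in $[0,\bar d]$. Let the scalar functions $y_i$ be continuous, nonpositive on $[t_1-\bar d,t_1]$, and absolutely continuous on $[t_1,t_2]$. If $(\mathcal Ly)_i\le Cy_i$ wherever $y_i>0$, then $y\le0$ on $[t_1,t_2]$.

In particular, a solution of $\mathcal Ly=0$ stays in the convex hull of each earlier window. If it has the same history as $x$ at time $t$, and $\|f_i(x_i)\|\le B$ on $[t,u]$, then

$$\|x_i(u)-y_i(u)\|\le\varepsilon B(u-t). \tag{9}$$

**Lemma 3.** Let $R$ be such that $\|s(\tau;\zeta)\|\le R-2$ for $\zeta\in K$ and $\tau\in[0,\tau_0]$. There are $L,\Gamma>0$ with the following property for small $\varepsilon$, $d\ge1$, and admissible delays. For each $\zeta\in K$ there are functions $z_i(t)=s(\nu t;\zeta)+O(\varepsilon)$ on $[-\bar d,\tau_0/\nu]$ such that $e_i:=\|x_i-z_i\|$ satisfies

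$$\mathcal Le\le\varepsilon Le+C\varepsilon(\varepsilon+1/d) \tag{10}$$

while all $\|x_i\|\le R$. Also, $\mathcal L\exp(\Gamma\nu t)\ge(L+1)\varepsilon\exp(\Gamma\nu t)$.

We call $T\ge1$ a *halving time* if the window diameter of every solution of $\mathcal Ly=0$, started at any time, is at least halved after time $T$.

**Lemma 4.** Allow any measurable delays in $[0,\bar d]$ with halving time $T$, and any history in $K$. As $\varepsilon T\to0$, the window at $t_0:=\sqrt{T/\varepsilon}$ lies within $o(1)$ of a point of $K$. Under the hypothesis on $K$ in Theorem 1(b), the conclusion of that part holds once $\varepsilon T$ is small. Both statements are uniform in $\bar d$ and the delays.

**Lemma 5.** All measurable delays in $[0,\bar d]$ have the halving time $C(1+\bar d)e^{Na_{\min}\bar d/2}$.

### B. The Key Estimate

**Lemma 6.** Let $m\ge2$ and $\alpha>\gamma/m$. There is $C_1$ such that the following holds for large $d$ and all admissible delays. Given $t_*$, put $t^*=t_*+C_1d^2$, and take $m$ points $(j_b,t_b)$ with $t_b\in[t^*-\bar d,t^*]$. Then there are indices $b\ne b'$ and a time $u\ge t_*$ such that

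$$\min\{y_{j_b}(t_b),\,y_{j_{b'}}(t_{b'})\}\ge e^{-\alpha d}\,y_1(u)$$

for every solution of $\mathcal Ly=0$ on $[t_*,\infty)$ with nonnegative history.

*Proof.* Say that $(i,t)$ *reaches* $(j,u)$ *with weight* $\pi$ if $y_i(t)\ge\pi y_j(u)$ for all such $y$. Weights multiply. All times used below are $t^*-O(d^2)$, which determines $C_1$. For $t_*\le u\le t$,

$$y_i(t)=e^{-a_i(t-u)}y_i(u)+\sum_j\int_0^{t-u}a_{ij}e^{-a_i\xi}\,y_j\big(t-\xi-d_{ij}(t-\xi)\big)\,d\xi. \tag{11}$$

By the first term, $(i,t)$ reaches $(i,u)$ with weight $e^{-a_i(t-u)}$. We call this *waiting*. Keeping only $\xi\le1$ in the integral and then waiting shows that $(i,t)$ reaches $(j,t-r_{ij}d-\Delta_{ij}-1)$ with weight $c$, for $j\in\mathcal N_i$. Thus a path of length $S$ with boundedly many links lowers the time by $Sd+O(1)$ and has weight $c$.

**Step 1: alignment.** Move all $m$ points to agent $1$ along fixed paths. Their times differ by $O(d)$. By strong connectivity, each element of the cycle group is the difference of the lengths of two closed paths at agent $1$. So, with weight $c$ and up to an error $O(1)$, we can change the time difference of two points by $d$ times any element of a fixed finite subset of this group.

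If $g=0$, this brings two points within $\alpha d/(2a_1)$ of each other, and waiting finishes the proof. If $g>0$, two of the $m$ times are within $gd/m$ of each other modulo $gd$. These two points reach, with weight $c$, points $(1,u_0)$ and $(1,u_0')$ satisfying

$$0\le u_0-u_0'\le gd/m+O(1). \tag{12}$$

**Step 2: two atypical walks.** Define a backward walk from $(i_0,u_0)$, where $i_0=1$. When $i_{l-1}=i$, draw $(i_l,\xi_l)=(j,\xi)$ with density $a_{ij}e^{-a_i\xi}$, and put

$$u_l=u_{l-1}-\xi-d_{ij}(u_{l-1}-\xi).$$

The law of the sequence $(i_l,\xi_l)$ does not depend on the delays. Iterating (11) gives

$$y_1(u_0)\ge\mathbb E\big[y_{i_l}(u_l);\ u_l\ge t_*\big]. \tag{13}$$

Let $S_l$ be the length of the first $l$ steps. For $\theta>0$, let $Z_l=\xi_1+\dots+\xi_l$. For $\theta<0$, let $Z_l$ also include the $\Delta_{ij}$ of the links crossed.

Let $h$ be a positive right Perron vector of $M=M(\theta,\Lambda(\theta))$. The *tilted law* uses transition probabilities $M_{ij}h_j/h_i$ and exponential waiting times of rate $a_i-\theta$. Its likelihood ratio with respect to the original law, over $l$ steps, is

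$$\frac{h_{i_l}}{h_{i_0}}\exp\big(\theta Z_l-\Lambda(\theta)S_l\big). \tag{14}$$

Let $\tilde{\mathbb E}$ denote expectation under the stationary tilted law. Differentiating the simple eigenvalue $1$ of $M(\theta,\Lambda(\theta))$ gives

$$\Lambda'(\theta)=\tilde{\mathbb E}Z_1/\tilde{\mathbb E}S_1 . \tag{15}$$

Choose $\gamma''\in(\gamma,m\alpha)$, take $p,q,\mu$ from Lemma 1(b), and put $\rho=\gamma''/(m\mu)$. Stop the walk at the first index $l^*$ with $S_{l^*}\ge\rho d$. Then $l^*=O(d)$.

Let $\theta\in\{p,-q\}$. By the ergodic theorem and (15), for a suitable deterministic error bound $o(d)$, the event

$$\mathcal G_\theta:=\big\{Z_{l^*}=\Lambda'(\theta)\rho d+o(d),\ \ \xi_l\le\sqrt d\text{ for all }l\le l^*\big\}$$

has tilted probability tending to one. On this event (14) equals $e^{\mu\rho d+o(d)}$. Therefore

$$\mathbb P(\mathcal G_\theta)\ge e^{-\gamma''d/m-o(d)}.$$

On $\mathcal G_\theta$, the triples $(l,i_l,\lfloor u_l\rfloor)$ with $l\le l^*$ range over $O(d^3)$ values. Those of probability less than $d^{-4}\mathbb P(\mathcal G_\theta)$ have total probability less than $\mathbb P(\mathcal G_\theta)$. Hence some realization in $\mathcal G_\theta$ avoids all of them. By (13) and waiting, the starting point reaches *every* point $(i_l,\lfloor u_l\rfloor)$ of this realization with weight $e^{-\gamma''d/m-o(d)}$.

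Fix such a realization from $(1,u_0)$ with $\theta=p$. Fix another, marked by primes, from $(1,u_0')$ with $\theta=-q$.

**Step 3: the realizations cross.** Put $\Phi_l=u_l+dS_l$, and define $\Phi'_l$ likewise. At each step, $\Phi$ drops by an amount between $\xi_l$ and $\xi_l+\Delta_{ij}$. The total drop is therefore at least $\Lambda'(p)\rho d-o(d)$ for $\Phi$, and at most $\Lambda'(-q)\rho d+o(d)$ for $\Phi'$. Since $(\Lambda'(p)-\Lambda'(-q))\rho>g/m$, (12) shows that $\Phi-\Phi'$ starts nonnegative and ends negative.

Advance the two realizations one step at a time, always moving the one of smaller length. Their lengths stay within $\max r_{ij}$ of each other. At the change of sign we obtain $l,l'$ with

$$|S_l-S'_{l'}|=O(1),\qquad|\Phi_l-\Phi'_{l'}|=O(\sqrt d).$$

From these two points, return to agent $1$ along fixed paths. The resulting closed paths have lengths $S,S'\in g\mathbb Z$ with $S-S'=O(1)$. The times reached are $\Phi_l-Sd+O(1)$ and $\Phi'_{l'}-S'd+O(1)$. Step 1 removes the difference $(S-S')d$, and waiting removes the remaining $O(\sqrt d)$.

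Both original points thus reach one common point with weight $e^{-\gamma''d/m-o(d)}\ge e^{-\alpha d}$. ∎

### C. Proof of Theorem 1

Apply Lemma 6 with $m=2$ and an exponent $\alpha_1\in(\gamma/2,\alpha)$. Suppose a scalar solution of $\mathcal Ly=0$ has window range $[y^-,y^+]$ at $t_*$. Using the lemma for both $y-y^-$ and $y^+-y$ shows that any two values in the window at $t_*+C_1d^2$ differ by at most $(1-e^{-\alpha_1d})(y^+-y^-)$. Projection onto unit vectors gives the same contraction for vector solutions.

Thus $T=C_1d^2\lceil e^{\alpha_1d}\rceil$ is a halving time, and $\varepsilon T\to0$. Lemma 4 gives (b).

Lemma 4 also places the window at $t_0$ within $o(1)$ of some $\zeta\in K$. Start the functions of Lemma 3 at $t_0$, and fix a small $\delta>0$. For large $d$, Lemma 2 applied to $e-\delta\exp(\Gamma\nu(t-t_0))$ gives $e\le\delta\exp(\Gamma\tau_0)$. This holds up to time $\tau_0/\nu$ or the first exit from the ball of radius $R$, and the bound excludes such an exit. Since $\nu t_0\le\varepsilon t_0\to0$, part (a) follows. ∎

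### D. Proof of Theorem 2

All limits in this proof are taken as $\varepsilon\to0$. Note that $m\ge2$ forces $d\to\infty$.

**Step 1: the delays.** Choose $p,q$ feasible in (6) such that $H:=pq/(p+q)$ satisfies $gH>\gamma'$. Choose $v$ with

$$0<\Lambda(p)/p<v<-\Lambda(-q)/q, \tag{16}$$

and put $w=g(d+v)/m$. For small $\varepsilon$ we have $mw\le d^2$ and

$$(g/\gamma')\ln(1/\varepsilon)\le w\le4(g/\gamma')\ln(1/\varepsilon).$$

We can therefore fix $\beta\in(0,1/2)$ so small that

$$e^{-(1-2\beta)Hw}=o(\varepsilon),\qquad e^{-2\beta a_{\max}w}\ge\sqrt\varepsilon. \tag{17}$$

Let $\mathcal I=[-q/(p+q),\,p/(p+q)]$, an interval of length one. Fix a smooth $1$-periodic function $\sigma:\mathbb R\to[0,1]$ that equals $0$ on the negative part of $(1-\beta)\mathcal I\setminus\beta\mathcal I$ and $1$ on its positive part.

Let $\omega_i$ be the length of a fixed path from $i$ to $1$, with $\omega_1=0$. Then $r_{ij}-\omega_i+\omega_j\in g\mathbb Z$ for every link. Define

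$$d_{ij}(t)=r_{ij}d+\Delta_{ij}\,\sigma\Big(\frac{t-\omega_i(d+v)}{w}\Big). \tag{18}$$

These delays are admissible, smooth, and periodic, and $|\dot d_{ij}|\le C/w\to0$.

For agent $i$ and $b\in\{0,\dots,m-1\}$, use the coordinates

$$\phi=t-\omega_i(d+v)-bw-lmw,\qquad l\in\mathbb Z .$$

The *$b$-slots* are the time intervals on which $\phi\in(1-\beta)w\mathcal I$. Their *cores* are given by $\phi\in(1-2\beta)w\mathcal I$. Consecutive slots are $\beta w$ apart, and consecutive cores are $2\beta w$ apart. Since $mw=g(d+v)$, the delayed time $t-d_{ij}(t)$ has at agent $j$ a coordinate equal to

$$\phi+vr_{ij}-\Delta_{ij}\sigma(\phi/w). \tag{19}$$

**Step 2: a barrier around the slots.** Let $h$ and $\tilde h$ be right Perron vectors of $M(\theta,\Lambda(\theta))$ for $\theta=p$ and $\theta=-q$, with all entries at least one. Put

$$U_i(\phi)=e^{-(1-\beta)Hw}\big(h_ie^{-p\phi}+\tilde h_ie^{q\phi}\big).$$

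Then $U_i\ge1$ outside $(1-\beta)w\mathcal I$. Let $V_i^b(t)$ be the minimum of $1$ and of $U_i(\phi)$ over all $l$. It is Lipschitz, equals $1$ outside the $b$-slots, and is $o(1)$ on their cores. We claim that

$$(\mathcal LV^b)_i\ge cV_i^b-o(\varepsilon)\qquad\text{wherever }V_i^b<1. \tag{20}$$

Near such a time, $V_i^b=U_i(\phi)$, and the delayed value of $V^b_j$ is at most $U_j$ evaluated at (19). Hence $(\mathcal LV^b)_i$ is at least $e^{-(1-\beta)Hw}$ times

$$e^{-p\phi}\Big[(a_i-p)h_i-\sum_ja_{ij}h_je^{-pvr_{ij}+p\Delta_{ij}\sigma}\Big]+e^{q\phi}\Big[(a_i+q)\tilde h_i-\sum_ja_{ij}\tilde h_je^{qvr_{ij}-q\Delta_{ij}\sigma}\Big].$$

To the left of $\beta w\mathcal I$ we have $\sigma=0$. There the first bracket equals

$$\sum_ja_{ij}h_j\big(e^{-\Lambda(p)r_{ij}}-e^{-pvr_{ij}}\big),$$

which is a positive constant by (16). In the rest of the slot, this bracket is bounded and $e^{-p\phi}\le e^{\beta Hw}$.

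To the right of $\beta w\mathcal I$ we have $\sigma=1$. There the second bracket equals

$$\sum_ja_{ij}\tilde h_je^{-q\Delta_{ij}}\big(e^{-\Lambda(-q)r_{ij}}-e^{qvr_{ij}}\big)>0.$$

In the rest of the slot, it is bounded and $e^{q\phi}\le e^{\beta Hw}$. With (17), this proves (20).

**Step 3: independent copies.** Take the history that equals $\zeta_b$ on the $b$-slots and is linearly interpolated between slots. It lies in $K$. Let $e^b$ be the error of Lemma 3 for $\zeta_b$. Fix a small $\delta>0$ and put

$$y=e^b-\delta\exp(\Gamma\nu t)-2RV^b .$$

We work up to time $\tau_0/\nu$ or the first time at which some $\|x_i\|=R$. Then $e^b\le2R$, so $y_i>0$ implies $V_i^b<1$. At such times, Lemma 3 and (20) give $(\mathcal Ly)_i\le\varepsilon Ly_i$ for small $\varepsilon$. Initially $y\le0$, because $\nu\bar d=O(\varepsilon)$. By Lemma 2,

$$e^b\le\delta\exp(\Gamma\tau_0)+2RV^b. \tag{21}$$

In particular, $\|x_i\|\le R-1$ on every core, as well as at time $0$. Between cores,

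$$\tfrac{d}{dt}(R-\|x_i\|)\ge-a_i(R-\|x_i\|)-C\varepsilon .$$

By (17), $R-\|x_i\|\ge\sqrt\varepsilon-C\varepsilon>0$ there. So the radius $R$ is never reached, and (21) holds up to $\tau_0/\nu$. For agent $1$, the time $lw$ lies in a core with $b=l\bmod m$. This proves (a).

**Step 4: permanent splitting.** Let $\zeta_b$ be an equilibrium with Hurwitz Jacobian. Choose $W(x)=(x-\zeta_b)^TP(x-\zeta_b)$, with $P\succ0$, such that $\nabla W\cdot\bar f\le-2c_1W$ near $\zeta_b$ for some $c_1>0$. Let the $C^1$ functions $G_i$ solve (8) with right side $\nabla W\cdot(f_i-\bar f)$. Put $W_i(t)=W(x_i(t))+\varepsilon G_i(x_i(t))$.

Write $\delta_{ij}=x_j(t-d_{ij}(t))-x_i(t)$. While the solution stays in the ball of radius $R$,

$$\begin{aligned}(\mathcal LW)_i&=\varepsilon\nabla W\cdot\bar f(x_i)-\sum_ja_{ij}\delta_{ij}^TP\delta_{ij}+O\Big(\varepsilon^2+\varepsilon\sum_ja_{ij}\|\delta_{ij}\|\Big)\\&\le\varepsilon\nabla W\cdot\bar f(x_i)+C\varepsilon^2 .\end{aligned}\tag{22}$$

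Fix a small $\delta>0$. At points of the ball where $W\ge\delta/2$,

$$\nabla W\cdot\bar f\le-c_1\delta+C_\delta\max\{W-2\delta,0\}.$$

Let $D$ exceed the maximum of $W+1$ on the ball, and put $y_i=W_i-\delta-DV_i^b$. If $y_i>0$, then $V_i^b<1$, $W(x_i)\ge\delta/2$, and $W(x_i)-2\delta\le y_i+DV^b_i$. By (20) and (22), for small $\varepsilon$,

$$(\mathcal Ly)_i\le\varepsilon\big(-c_1\delta+C_\delta y_i+C_\delta DV_i^b\big)-cDV_i^b+o(\varepsilon)\le C_\delta\varepsilon y_i .$$

The history of Step 3, and every history close enough to it, has $y\le0$. Lemma 2 gives $W(x_i)\le\delta+o(1)$ on the cores of the $b$-slots. The argument of Step 3 again excludes an exit from the ball, now for all time. This proves (b). ∎

**Remark 1.** Some hypothesis such as bistability is needed in Corollary 1. Inequality (22) holds for arbitrary bounded delays. Under the contraction assumption of [1], we can choose $W$ with $\nabla W\cdot\bar f\le-2c_1W$ everywhere. Comparing $W_i$ with $C\varepsilon+De^{-\lambda t}$, for a small $\lambda>0$ depending on $\varepsilon$ and $\bar d$, then gives practical convergence for all $\varepsilon$ below a bound independent of the delays.

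### E. Proof of Theorem 3

Suppose the network carries $m$ copies. Choose $\gamma/m<\alpha_1<\alpha_2<\alpha$ and put $T=e^{\alpha_2d}$, so that $\varepsilon T\to0$. Let $\zeta^\pm\in K$ realize the diameter of $K$. Let $\ell:K\to[0,1]$ be the normalized orthogonal projection onto their segment, with $\ell(\zeta^-)=0$ and $\ell(\zeta^+)=1$.

For each $b$, take the history that assigns $\zeta^+$ to copy $b$ and $\zeta^-$ to the others. Let $v^b\in[0,1]$ solve $\mathcal Lv^b=0$ from the image of this history under $\ell$. Each copy $b$ has a sampling time in $[T,2T]$. By (7) and (9), at that time $v_1^b\ge1-\frac1{2m}$ and $v_1^{b'}\le\frac1{2m}$ for $b'\ne b$.

Put $y^b=v^b-\sum_{b'\ne b}v^{b'}$, and let $Y_b(t)$ be its window maximum. Then $Y_b$ is nonincreasing, so $\frac12\le Y_b\le1$ on $[0,T]$. Also $y^b+y^{b'}\le0$ whenever $b\ne b'$.

Let $0\le t_*\le T-C_1d^2$. Apply Lemma 6, with exponent $\alpha_1$, to the $m$ points at which the maxima $Y_b(t_*+C_1d^2)$ are attained. One of the two selected indices, say $b$, has $y^b_1(u)\le0$. The lemma, applied to $Y_b(t_*)-y^b$, gives

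$$Y_b(t_*)-Y_b(t_*+C_1d^2)\ge\tfrac12e^{-\alpha_1d}.$$

Since $\sum_bY_b$ can drop by at most $m/2$ on $[0,T]$, we obtain $T\le C_1d^2(me^{\alpha_1d}+1)$. This is false for large $d$. ∎

### F. Proof of Corollary 1

Theorem 1(b) gives the lower bound on $\varepsilon^*$ in (a). If $\gamma=0$, the upper bound is $\varepsilon^*\le1$. Otherwise take $0<\gamma'<\gamma$ and $\varepsilon=e^{-\gamma'd/2}$. Apply Theorem 2(b) to the two equilibria, with an arbitrarily small accuracy in (7). By (9),

$$E(lw)\ge\|x_1((l+1)w)-x_1(lw)\|-C\varepsilon w .$$

Hence $\limsup E>\eta$ for large $d$, and $\varepsilon^*\le e^{-\gamma'd/2}$.

The lower bounds in (b) and (c) follow from Lemmas 4 and 5. The upper bounds follow by applying (a) to a subclass of the allowed delays. For (b), take $r_{ij}=1-\beta$ and $\Delta_{ij}=\Delta$, use Lemma 1(a), and let $\Delta\to\infty$ and $\beta\to0$. For (c), take rational $r_{ij}\in(r_{ij}^-,r_{ij}^+)$ and $\Delta_{ij}=1$. ∎

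## VI. Conclusion

For long delays with bounded jitter, the worst-case validity of the blended dynamics changes at $\ln(1/\varepsilon)\approx\gamma d/2$, where $\gamma$ depends only on the communication network. When $\gamma>0$ and the agents are faster than this, a suitable jitter makes the network run several copies of the blended dynamics in interleaved slots.

Several questions remain. The results do not cover the critical values $\alpha=\gamma/m$. For unrestricted delays in $[0,d]$, the exponent is only bracketed unless the graph is a directed cycle. Splitting for all time is proved for exponentially stable equilibria, whereas for limit cycles it is proved on arbitrary finite horizons. Finally, the harmful jitter is tuned to the cycle delays, and the threshold for random jitter may be quite different.

## Appendix: Proof of Lemmas

### A. Proof of Lemma 1

The Perron root is simple. By the implicit function theorem, $\Lambda$ is analytic on each side of $0$, up to and including $0$, and $\Lambda(0)=0$.

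Kingman's theorem [12] states that a nonnegative matrix whose entries are log-convex or identically zero has a log-convex spectral radius. Applied to (5), it shows that $\Lambda$ has a convex epigraph on each side of $0$. Since $J'=\theta\Lambda''$, the function $J$ is nondecreasing in $|\theta|$ on each side, and $J(0\pm)=0$.

Next, $J$ is unbounded on both sides. The product of the entries of $M(p,\Lambda(p))$ along a cycle is at most one. Taking a cycle through an agent with $a_i=a_{\min}$ shows that $\Lambda(p)\to\infty$ as $p\to a_{\min}$. So $(\Lambda(p)/p)'=J(p)/p^2$ is unbounded there.

On the negative side, (14) and (15) identify $J(-q)\,\tilde{\mathbb E}S_1$ with the mean relative entropy of one tilted step. This is at least the relative entropy of the waiting time alone, so

$$J(-q)\,\tilde{\mathbb E}S_1\ge\min_i\Big[\ln\Big(1+\frac q{a_i}\Big)-\frac q{a_i+q}\Big]\to\infty\qquad\text{as }q\to\infty.$$

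Being analytic, $J$ is therefore strictly monotone on each side. The equations $J(p)=J(-q)=\mu$ define continuous increasing functions $p(\mu)$ and $q(\mu)$ on $(0,\infty)$, which tend to $0$ with $\mu$.

The function $F(p,q)=\Lambda(p)/p+\Lambda(-q)/q$ has the positive partial derivatives $J(p)/p^2$ and $J(-q)/q^2$. At $\theta=0$, the stationary link frequencies are proportional to $a_{ij}$, because the graph is balanced. Hence (15) gives

$$F(0+,0+)=-\sum a_{ij}\Delta_{ij}\Big/\sum a_{ij}r_{ij}.$$

So the set in (6) is nonempty exactly when some $\Delta_{ij}>0$. Every fixed pair $(p,q)$ becomes feasible as all $\Delta_{ij}\to\infty$, and the supremum of $pq/(p+q)$ over all pairs is $a_{\min}$. This proves (a).

For (b), note that along the curve $(p(\mu),q(\mu))$,

$$\Lambda'(p)-\Lambda'(-q)=\mu(1/p+1/q)+F(p,q).$$

If some $\Delta_{ij}>0$, then $F$ increases along the curve from a negative value to $\infty$. Choose $\mu$ with $F=0$. All smaller values of $\mu$ give feasible pairs, so $gpq/(p+q)\le\gamma<\gamma''$. If all $\Delta_{ij}=0$, then $F>0$, and a small $\mu$ gives $gpq/(p+q)<\gamma''$. The claim follows in both cases. ∎

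### B. Proof of Lemma 2

Let $Y(t)$ be the largest of the values $\max\{y_i(u),0\}$ over all $i$ and $u\in[t_1-\bar d,t]$. Almost everywhere, $\frac d{dt}\max\{y_i,0\}\le(C+a_{\max})Y$. Hence $Y(t)\le(C+a_{\max})\int_{t_1}^tY$, and Gronwall's inequality gives $Y=0$. ∎

### C. Proof of Lemma 3

Let $\bar r=\frac1N\sum a_{ij}r_{ij}$. Let the $C^1$ functions $\psi_i$ solve (8) with right side $\bar r^{-1}\big(\sum_ja_{ij}r_{ij}\big)\bar f-f_i$, which sums to zero over $i$. Put

$$z_i(t)=s+\varepsilon\psi_i(s),\qquad s=s(\nu t;\zeta).$$

This is also defined on $[-\bar d,0]$, since $\nu\bar d=O(\varepsilon)$. We have $\dot z_i=O(\varepsilon/d)$ and $\nu d_{ij}(t)=\varepsilon r_{ij}/\bar r+O(\varepsilon/d)$. By Taylor's formula,

$$z_j(t-d_{ij}(t))-z_i(t)=-\varepsilon\frac{r_{ij}}{\bar r}\bar f(s)+\varepsilon(\psi_j-\psi_i)(s)+O(\varepsilon^2+\varepsilon/d).$$

Thus $(\mathcal Lz)_i=\varepsilon f_i(z_i)+O(\varepsilon^2+\varepsilon/d)$. This gives (10), with $L$ a common Lipschitz constant of the $f_i$ on the ball of radius $R$.

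Finally, $\nu d_{ij}\ge c\varepsilon$, so

$$\mathcal L\exp(\Gamma\nu t)\ge a_{\min}(1-e^{-c\Gamma\varepsilon})\exp(\Gamma\nu t).$$

Choose $\Gamma$ large and then $\varepsilon$ small. ∎

### D. Proof of Lemma 4

While $\|f_i(x_i)\|\le B$, (9) gives $E(t+T)\le E(t)/2+2\varepsilon BT$ and $E(t+u)\le E(t)+2\varepsilon Bu$. Hence

$$E(t)\le2^{1-t/T}\operatorname{diam}K+6\varepsilon BT. \tag{23}$$

We have $\varepsilon t_0\to0$ and $t_0/T\to\infty$. By (9) and convexity, the solution stays within $o(1)$ of $K$ up to $t_0$. The first claim now follows from (23).

For the second claim, choose $0<\eta'\le\min\{\eta/2,1\}$ so that the closed $\eta'$-neighborhood of $\mathcal A$ lies in the basin, and so that solutions of (2) starting there stay within $\eta/2$ of $\mathcal A$. Let $K'$ be the union of $K$ and this neighborhood. Choose $\tau_1>0$ so that $s(\tau_1;K')$ lies within $\eta'/2$ of $\mathcal A$. Choose $R$ so that all forward solutions from $K'$ have norm at most $R-2$.

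We work until the first exit from the ball of radius $R$. Then $E(t)=o(1)$ for $t\ge t_0$, by (23).

Fix a small step $\kappa$ with $\tau_1/\kappa$ an integer. Given $t_1\ge t_0$, put $\zeta=x_1(t_1)$, and let $\vartheta$ solve $\mathcal L\vartheta=1$ with zero history at $t_1$. By Lemma 2,

$$\frac{t-t_1}{1+a_{\max}\bar d}\le\vartheta_i(t)\le t-t_1 .$$

The argument for (23) bounds the window diameter of $\vartheta$ by $6T$. Let $t_2$ be the first time with $\varepsilon\vartheta_1=\kappa$. Then $\kappa/\varepsilon\le t_2-t_1<\infty$, and $\varepsilon\vartheta_i\le2\kappa$ on $[t_1,t_2]$. On this interval, Lemma 2 gives

$$\|x_i-\zeta\|\le E(t_1)+\varepsilon B\vartheta_i=O(\kappa).$$

Let $\chi$ solve (8) with right side $\bar f(\zeta)-f_i(\zeta)$, and put $z_i=\zeta+\varepsilon\vartheta_i\bar f(\zeta)+\varepsilon\chi_i$. Then $(\mathcal Lz)_i=\varepsilon f_i(\zeta)$, so $\mathcal L\|x-z\|\le C\varepsilon\kappa$. Lemma 2 gives $\|x_i-z_i\|\le o(1)+C\kappa\varepsilon\vartheta_i$. For small $\varepsilon T$ we conclude that

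$$x_1(t_2)=\zeta+\kappa\bar f(\zeta)+O(\kappa^2).$$

Repeating this step produces Euler's scheme for (2), with local error $O(\kappa^2)$. Over $\tau_1/\kappa$ steps, all agents therefore stay within $O(\kappa)$ of a solution of (2) starting in $K'$. Take $\kappa$ so small that this error is below $\eta'/2$.

Each such block then avoids the boundary of the ball and ends in the $\eta'$-neighborhood of $\mathcal A$. So the argument repeats forever, and from the second block on all agents are within $\eta$ of $\mathcal A$. Since $t_0\le\eta/\varepsilon$ for small $\varepsilon T$, (23) gives the bound on $E$. ∎

### E. Proof of Lemma 5

Let a scalar solution of $\mathcal Ly=0$ have values in $[0,1]$ from the window at time $0$ onward. Take an agent $i_0$ with $a_{i_0}=a_{\min}$, and put $T_0=N(\bar d+1)/2$ and $\pi=\frac12e^{-a_{\min}T_0}$.

Suppose $y_{i_0}\le\frac12$ on some interval $[u,u+T_0]\subset[0,3T_0]$. Then the first term of (11) gives $1-y_{i_0}\ge\pi$ on $[u,u+2T_0]$. If there is no such interval, the same term gives $y_{i_0}\ge\pi$ on $[T_0,3T_0]$. After replacing $y$ by $1-y$ if necessary, $y_{i_0}\ge\pi$ on an interval of length $N(\bar d+1)$ inside $[0,4T_0]$.

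If $y_j\ge\pi$ on $[u,u']$ and $j\in\mathcal N_i$, then (11) gives $y_i\ge c\pi$ on $[u+\bar d+1,u']$. Every agent is reached in at most $N-1$ such steps. Hence $y\ge c\pi$ on a whole window, and the window diameter shrinks by the factor $1-c\pi$ within time $4T_0$. Iteration and projection onto unit vectors complete the proof. ∎
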